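\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\allowdisplaybreaks

\newcommand{\E}{\mathbb{E}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ECU}{\mathrm{Err}_{\mathrm{CU}}}
\newcommand{\ECM}{\mathrm{Err}_{\mathrm{CMS}}}
\newcommand{\EL}{\mathrm{Err}_{\mathrm{L}}}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title{Conservative count-min sketches match a heavy-hitter oracle\\ under power-law streams}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The learned count-min sketch of Hsu, Indyk, Katabi and Vakilian (\textit{ICLR} 2019) reduces the error of the count-min sketch (CMS) on Zipfian data by means of an oracle that identifies the frequent items. An older and widely used modification, the conservative update (CU), needs no oracle, but it is nonlinear and its error on Zipfian data has remained undetermined. In this paper, we determine this error for i.i.d.\ streams, for every Zipf exponent $s$ and every fixed number $d\geq2$ of rows. For $s>1$ we give matching upper and lower bounds for each item. They show that the CU has the same order of weighted error as the learned CMS with a perfect oracle if and only if $d>2s-1$, and that it then improves on the CMS by a factor of order $B^{s-1}$, where $B$ is the number of counters. For $s\leq1$ we obtain the exact first-order asymptotics: with two rows, the error of the CU is at most $5/4+o(1)$ times that of the learned CMS. This follows from a proof, valid for arbitrarily long streams, of the ``waterfall'' law observed by Bianchi, Duffy, Leith and Shneer in 2012, according to which each estimate is asymptotically the maximum of the true frequency and a common floor. Under an adversarial ordering of the same tokens, the CU improves on the CMS by a constant factor only.
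\end{abstract}

\section{Introduction}\label{sec:intro}

Estimating the frequencies of items in a long stream, with little memory, is a basic step in language processing, feature selection and network measurement. The count-min sketch (CMS) of \citet{CM05} hashes each item to one counter in each of $d$ rows, increments these counters, and answers a query with their minimum. Its answers are never too small, but they include the counts of colliding items. \citet{HIKV19} proposed to train a classifier that recognizes frequent items and to give these items counters of their own. This learned CMS has become a standard example of an algorithm with predictions. For Zipf's law on $n$ items and $B$ counters, a perfect oracle reduces the frequency-weighted error by a factor of order $\log n/\log(n/B)$ \citep{HIKV19,AIV19}. The value of predictions for other frequency estimators has been studied by \citet{ACNSV23}, \citet{ACGSW25} and \citet{SB26}.

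These comparisons do not cover a form of the CMS that is common in applications. Under the conservative update (CU) of \citet{EV03}, see also \citet{CoMa03}, a token increments only those of its counters that currently attain the minimum. The rule costs no memory, keeps the error one-sided, and works well on textual data \citep{GDC12}. However, it couples all the counters and makes the table depend on the order of the stream. \citet{BDLS12} observed in simulations that skewed streams produce a ``waterfall'': items above a certain floor are estimated accurately, and all the others are estimated by the floor. They proposed a fluid model for the floor under uniform load. \citet{EF15} modeled the table by layers of Bloom filters, \citet{BAN22} derived item-dependent upper bounds for i.i.d.\ streams, and \citet{BM24} studied streams of distinct tokens. For uniformly distributed items, \citet{FK23a} proved that the relative error has a phase transition at the peelability threshold of random hypergraphs, while \citet{FK23b} examined skewed distributions by experiment. To our knowledge, the order of the error under Zipf's law has not been determined, and the waterfall law has not been proved. In particular, it has not been known how much of the gain from an oracle is already achieved by the CU.

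\subsection{Our contributions}

We answer these questions for i.i.d.\ streams, and hence, conditionally on the directing measure, for exchangeable streams. Our first result bounds the expected error of each item, for any distribution and any length of the stream. The error of the CMS is governed by the smallest of the $d$ masses that collide with the queried item. We show that for a frequent item the error of the CU is controlled by their product. For power laws with exponent $s>1$ the bound is tight for every item. If $d>2s-1$, it gives a weighted error of order $B^{1-2s}$ per token, which is the order achieved with a perfect oracle, against $B^{-s}$ for the CMS.

Our second result is the waterfall law, for all distributions with a sufficiently diffuse tail. The floor is $\gamma_d$ times the mean number of tail tokens hashed to a counter, where $\gamma_d$ depends only on $d$ and $4/7\leq\gamma_2\leq5/8$. A fluid limit describes the table only while each counter has received boundedly many tokens, and the main work is to obtain an estimate that is uniform in time. As a consequence, for $s\leq1$ the ratio between the errors of the CU and of the learned CMS tends to $d\gamma_d$, which lies in $[8/7,5/4]$ for two rows. We also show that there is no deterministic floor for $s>1$, and that the improvement in order over the CMS disappears for adversarially ordered streams.

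\subsection{Organization of the paper}

Section \ref{sec:general} introduces the sketches and proves the bound for arbitrary distributions. Section \ref{sec:power} presents the results for power-law streams, including the waterfall law. Section \ref{sec:disc} discusses their scope and some open questions. The proofs of the results of Section \ref{sec:power} are in the appendices.

\section{An error bound for the conservative update}\label{sec:general}

\subsection{The CMS, the learned CMS and the CU}

Let $X_1,\ldots,X_m$ be i.i.d.\ tokens from a distribution $p_1\geq p_2\geq\cdots$ on a countable set of types, and let $f_i$ be the number of tokens of type $i$. Types with $p_i=0$ are allowed. We write $T_k=\sum_{j>k}p_j$. The table has $d\geq2$ rows of $w\geq2$ counters, indexed by $V=[d]\times[w]$, and $B=dw$. The number $d$ is fixed throughout. The hash values $h_r(i)$, for $r\in[d]$ and all types $i$, are independent, uniform on $[w]$, and independent of the stream. An \emph{edge} is a set with one counter in each row, and the edge of type $i$ is $h(i)=\{(r,h_r(i)):r\in[d]\}$.

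All counters start at zero. When a token with edge $e$ arrives, the CMS adds one to every counter of $e$. The CU replaces the table $C$ by $U_eC$, where
\[
(U_eC)_v=\max\Big\{C_v,\,1+\min_{v'\in e}C_{v'}\Big\}\quad\text{for }v\in e,\qquad (U_eC)_v=C_v\quad\text{for }v\notin e.
\]
Both sketches estimate $f_i$ by the minimum over $h(i)$. We denote the CU estimate by $\hat f_i$ and the CMS estimate by $\hat f_i^{\mathrm{CMS}}$. A token of type $i$ raises $\hat f_i$ by exactly one. Hence $\hat f_i-f_i$ never decreases along the stream, and $f_i\leq\hat f_i\leq\hat f_i^{\mathrm{CMS}}$.

The map $U_e$ is also defined for tables with values in $\mathbb Z\cup\{\pm\infty\}$. It preserves the coordinatewise order, satisfies $U_eC\geq C$, and commutes with the addition of a constant. Therefore, deleting tokens or lowering the initial table can only lower all later tables. We refer to this fact as \emph{monotonicity}.

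As in \citet{HIKV19}, types are queried in proportion to their probabilities. The weighted error of the CU is
\[
\ECU=\sum_ip_i\,\E[\hat f_i-f_i],
\]
and $\ECM$ is defined in the same way. The learned CMS with a perfect oracle counts the $b$ most probable types exactly and hashes the others to one row of $B-b$ counters. With the best choice of $b$, and with no charge for the oracle, its weighted error is
\begin{equation}\label{eq:learned}
\EL=\min_{0\leq b<B}\ \frac{m}{B-b}\sum_{i,j>b,\ i\neq j}p_ip_j .
\end{equation}
This is our benchmark. For frequencies proportional to $1/i$, additional rows do not improve the order of the error of the learned CMS \citep{HIKV19}.

\subsection{A bound for arbitrary distributions}

For $x>0$ define
\[
M(x)=\sum_j\min\{1,p_j/x\},\qquad u(x)=\min\{1,M(x)/w\}.
\]
The function $u$ is nonincreasing, and $u(x/c)\leq c\,u(x)$ for $c\geq1$. Fix a type $i$. We say that a type $j\neq i$, or a token of that type, \emph{hits} row $r$ if $h_r(j)=h_r(i)$. Let $q_r$ be the total probability of the types that hit row $r$. The variables $q_1,\ldots,q_d$ are independent, and by subadditivity of $q\mapsto\min\{1,q/x\}$,
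\begin{equation}\label{eq:qtail}
\Pr[q_r>x]\leq\E\min\{1,q_r/x\}\leq u(x).
\end{equation}
Given the hash functions, the expected error of the CMS is at most $m\min_rq_r$. Hence
\begin{equation}\label{eq:cms}
\E[\hat f_i^{\mathrm{CMS}}-f_i]\leq m\int_0^1u(x)^d\,\dd x .
\end{equation}
The next theorem shows that the CU removes the part of this integral that lies below the probability of the queried type. As in the Bayesian analysis of the CMS by \citet{DFP23}, we treat the hash functions as fixed and separate the queried type from the other tokens in its buckets.

\begin{theorem}\label{thm:general}
There is a constant $K_d$, depending only on $d$, such that for every distribution $p$, all $m$ and $w$, and every type $i$,
\[
\E[\hat f_i-f_i]\leq K_d\,m\int_{p_i/2}^1u(x)^d\,\dd x .
\]
\end{theorem}

\begin{proof}
By \eqref{eq:cms} we may assume $p_i>0$. We first bound the error by $d$ coupled queues, then bound a joint moment of these queues, and finally average over the hash functions. In the first two steps the hash functions are fixed. The value of $K_d$ may change from line to line.

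\emph{Step 1.} Define $y\in\mathbb Z^d$, initially zero, as follows. A token of type $i$ replaces each $y_r$ by $\max\{y_r,1+\min y\}$. Any other token adds one to $y_r$ for every row $r$ that it hits. By induction, $y_r$ dominates the counter $(r,h_r(i))$ of the CU. Thus $\hat f_i-f_i\leq\Delta_m$, where $\Delta_m$ is the value of $\min y-f_i$ after $m$ tokens. These updates preserve order and commute with the addition of constants. Lowering all coordinates to $\min y$ after every $m$ tokens therefore shows that
\begin{equation}\label{eq:super}
\E\Delta_{km}\geq k\,\E\Delta_m\qquad\text{for all }k\geq1 .
\end{equation}
Let $W_r$ start at zero, increase by one at each hit of row $r$, and become $(W_r-1)_+$ at each token of type $i$. Let $y_*$ be the value of $\min y$ just after the latest token of type $i$, with $y_*=0$ initially. We claim that $y_r-y_*\leq W_r$ at all times. Hits preserve this inequality. At a token of type $i$, the left-hand side becomes $(y_r-\min y-1)_+\leq(W_r-1)_+$, in terms of the values before the update, because $\min y\geq y_*$. This proves the claim.

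Tokens of type $i$ leave $\Delta$ unchanged, and the increase of $\Delta$ since the latest such token is $\min y-y_*\leq\min_rW_r$. Consequently
\[
\Delta_m\leq\sum_{t=1}^m\one\{X_t=i\}\min_rW_r(t-1)+\min_rW_r(m).
\]
We take expectations with $km$ in place of $m$, use \eqref{eq:super}, and let $k\to\infty$. This gives
\begin{equation}\label{eq:queue}
\E\Delta_m\leq mp_i\sup_t\E\min_rW_r(t).
\end{equation}

\emph{Step 2.} Call row $r$ \emph{stable} if $q_r\leq p_i/(8d)$. Let $R$ be the set of stable rows, and suppose $R\neq\emptyset$. For nonempty $S\subseteq R$, let $q_S$ be the total probability of the types that hit every row of $S$.

Extend the stream to the infinite past and read it backwards from time $t$, keeping only the tokens that are of type $i$ or hit a row of $R$. Call the latter foreign. The kept tokens are i.i.d. Each is foreign with probability at most $1/9$, and hits every row of $S$ with probability at most $q_S/p_i$. Let $F_k$ be the event that more than half of the first $k$ kept tokens are foreign. Let $L$ be the largest $k$ for which $F_k$ occurs, or zero if there is none. It is finite almost surely.

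By the formula of \citet{Lin52}, $W_r(t)$ is the maximum, over windows of the original stream that end at $t$, of the number of hits of row $r$ minus the number of tokens of type $i$. For $r\in R$, a window with a positive value contains at most $L$ kept tokens. Since the $W_r$ are nonnegative integers,
\[
\min_rW_r(t)\leq\prod_{r\in R}W_r(t)\leq\sum_{k\geq1}\one_{F_k}\sum_{a\in[k]^R}\one\{\text{kept token $a_r$ hits row $r$, for all $r\in R$}\}.
\]
A vector $a$ induces a partition $\pi$ of $R$, by equality of its coordinates. On $F_k$, at least $k/2-d$ of the positions in $[k]$ not used by $a$ are foreign, an event of probability at most $2^k9^{d-k/2}$. The term indexed by $(k,a)$ thus has expectation at most $9^d(2/3)^k\prod_{S\in\pi}(q_S/p_i)$. As $\sum_kk^d(2/3)^k<\infty$, we deduce from \eqref{eq:queue} that
\begin{equation}\label{eq:partition}
\E[\hat f_i-f_i\mid h]\leq K_d\,mp_i\sum_{\pi}\prod_{S\in\pi}\frac{q_S}{p_i},
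\end{equation}
where the sum is over the partitions of $R$.

\emph{Step 3.} If the rows of $S$ are stable, every type counted in $q_S$ has probability at most $p_i$. Since $M(p_i)\geq1$,
\[
\E\Big[\frac{q_S}{p_i}\one\{\text{the rows of $S$ are stable}\}\Big]\leq\frac{M(p_i)}{w^{|S|}}\leq\Big(\frac{M(p_i)}{w}\Big)^{|S|}.
\]
By \eqref{eq:qtail}, a row is unstable with probability at most $8dM(p_i)/w$. Disjoint sets of rows are independent. Summing \eqref{eq:partition} over the possible sets $R\neq\emptyset$ therefore gives at most $K_dmp_i(M(p_i)/w)^d$. On the event $R\neq\emptyset$ the conditional error is also at most $m\min_rq_r\leq mp_i$. So this event contributes at most $K_dmp_iu(p_i)^d$. With $x_0=p_i/(8d)$, the event $R=\emptyset$ contributes at most
\[
m\,\E\big[\min_rq_r\,\one\{\min_rq_r>x_0\}\big]\leq mx_0u(x_0)^d+m\int_{x_0}^1u(x)^d\,\dd x\leq K_dmp_iu(p_i)^d+m\int_{p_i}^1u(x)^d\,\dd x .
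\]
The theorem follows because $p_iu(p_i)^d\leq2\int_{p_i/2}^{p_i}u(x)^d\,\dd x$.
\end{proof}

\section{The conservative update under power-law streams}\label{sec:power}

The behaviour of the table changes at the exponent $s=1$. For $s>1$ a typical counter is dominated by a few types. For $s\leq1$, and many more types than counters, it is shared by many types of negligible individual weight.

\subsection{Exponents $s>1$}

\begin{theorem}\label{thm:steep}
Let $s>1$, $2B\leq n\leq\infty$ and $m\geq w^s$. Suppose that $c_1j^{-s}\leq p_j\leq c_2j^{-s}$ for $j\leq n$, with $c_1>0$, and that $p_j=0$ for $j>n$. Then, with implied constants depending only on $s,d,c_1,c_2$, for every type $i$,
\begin{equation}\label{eq:item}
\E[\hat f_i-f_i]\asymp\frac{m}{w^d}\sum_{j\leq\min\{i,w\}}j^{d-s-1}.
\end{equation}
Moreover,
\[
\ECU\asymp m\times\begin{cases}w^{1-2s}&\text{if }d>2s-1,\\ w^{1-2s}\log w&\text{if }d=2s-1,\\ w^{-d}&\text{if }d<2s-1,\end{cases}
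\qquad \EL\asymp mw^{1-2s},\qquad \ECM\asymp\frac{m}{w^d}\sum_{j\leq w}j^{d-s-1}.
\]
\end{theorem}

See Appendix \ref{app:steep} for the proof. Thus $\ECU\asymp\EL$ exactly when $d>2s-1$, and in this case $\ECM\asymp mw^{-s}$ is larger by a factor of order $B^{s-1}$. Two rows suffice for $s<3/2$, and three for $s<2$.

The theorem applies to the Pitman--Yor model of a stream used by \citet{DFP23}. With discount parameter $\alpha\in(0,1)$, the ranked probabilities are such that $j^{1/\alpha}p_j$ has almost surely a finite positive limit \citep[Chapter 3]{Pit06}. Hence, for almost every draw from this prior and for $d>2/\alpha-1$, the weighted error of the CU has order $mw^{1-2/\alpha}$, with constants depending on the draw.

\subsection{The waterfall law and exponents $s\leq1$}

The floor is described by a fluid model of the kind proposed by \citet{BDLS12}. Set $g_0\equiv1$ and define recursively
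\begin{equation}\label{eq:ode}
g_\ell'(t)=\big(g_{\ell-1}(t)-g_\ell(t)\big)\,g_{\ell-1}(t)^{d-1},\qquad g_\ell(0)=0,\qquad \ell\geq1 .
\end{equation}
Here $g_\ell(t)$ represents the fraction of counters with value at least $\ell$ after $tw$ tokens of distinct types. Let $\mu(t)=\sum_{\ell\geq1}g_\ell(t)$.

\begin{proposition}\label{prop:gamma}
The limit $\gamma_d=\lim_{t\to\infty}\mu(t)/t$ exists, and
\[
\frac1d\leq\gamma_d\leq\Big(1+\frac12+\cdots+\frac1d\Big)^{-1},\qquad\frac47\leq\gamma_2\leq\frac58 .
\]
\end{proposition}

See Appendix \ref{app:gamma} for the proof. In the next two theorems $w\to\infty$, and the distribution and the length of the stream may depend on $w$. There is no upper limit on the growth of $m$.

\begin{theorem}[Waterfall law]\label{thm:waterfall}
Suppose that, for some integers $k=k_w$,
\begin{equation}\label{eq:diffuse}
\frac kw\to0,\qquad\frac{wp_{k+1}}{T_k}\to0,\qquad\frac{mT_k}{w}\to\infty .
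\end{equation}
Then, for every sequence of types $i=i_w$,
\[
\frac{\hat f_i}{m\max\{p_i,\ \gamma_dT_k/w\}}\longrightarrow1\qquad\text{in probability.}
\]
\end{theorem}

See Appendices \ref{app:uniform} and \ref{app:waterfall} for the proof. Since the sequence of types is arbitrary, the convergence is uniform in $i$. No assumption is made on the $k$ largest probabilities, and they affect the floor only through $T_k$. Combining Theorems \ref{thm:general} and \ref{thm:waterfall} gives the exact asymptotics under Zipf's law.

\begin{theorem}\label{thm:zipf}
Let $0\leq s\leq1$ and $p_j\propto j^{-s}$ for $j\leq n$, and put $T=T_w$. If $w\to\infty$, $n/w\to\infty$ and $mT/w\to\infty$, then
\[
\ECU\sim d\gamma_d\,\frac{mT^2}{B},\qquad\EL\sim\frac{mT^2}{B},\qquad\ECM\sim d\,\frac{mT}{B}.
\]
In particular, for $d=2$ the ratio $\ECU/\EL$ converges to a number in $[8/7,5/4]$.
\end{theorem}

See Appendix \ref{app:zipf} for the proof. For $s<1$ we have $T\to1$, and the three errors have the same order. For $s=1$ we have $T\sim\log(n/B)/\log n$, so the CU achieves the whole gain in order that \citet{HIKV19} and \citet{AIV19} established for the oracle.

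\begin{remark}
There is no deterministic floor for $s>1$. In the setting of Theorem \ref{thm:steep}, the error of a type with $i/w\to\infty$ has mean $O(mw^{-s})$ when $d>s$, and is $O(mw^{-s})$ in probability for every $d$ by \eqref{eq:qtail}. By \eqref{eq:cover} below, it exceeds any fixed multiple of $mw^{-s}$ with probability bounded away from zero as $w\to\infty$.
\end{remark}

\subsection{The role of the order of the stream}

The CMS and the learned CMS do not depend on the order of the tokens. For the CU, some assumption on the order is necessary.

\begin{proposition}\label{prop:order}
Under the assumptions of Theorem \ref{thm:steep} or of Theorem \ref{thm:zipf}, the tokens can be rearranged, without knowledge of the hash functions, so that the weighted error of the CU has the order of $\ECM$.
\end{proposition}

See Appendix \ref{app:order} for the proof.

\section{Discussion}\label{sec:disc}

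We have determined the error of the CU on i.i.d.\ power-law streams, up to constants for $s>1$ and to first order for $s\leq1$. With a fixed number of rows that depends only on the exponent, the CU attains the order of error of a CMS with a perfect heavy-hitter oracle. It does so without training data and without storing keys. On these distributions, a larger advantage of the learned CMS must therefore come from the ordering of the stream or from giving the CU too few rows.

Our results compare variants of the CMS, all of which never underestimate. We do not claim that the CU is optimal among all streaming algorithms. For $s=1$, smaller errors are attained with an oracle by estimators that may underestimate \citep{ACNSV23,ACGSW25}.

Several questions remain open. We have no closed form for $\gamma_d$. For $s>1$ we know the order of the error, but not its limiting distribution. It would also be useful to treat hash functions with limited independence, uniformly random orderings of a fixed multiset, and streams with short-range dependence, such as text.

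\appendix

\section{Proof of Theorem \ref{thm:steep}}\label{app:steep}

For $x\leq1$ we have $M(x)\lesssim x^{-1/s}$. With the substitution $x=y^{-s}$, Theorem \ref{thm:general} gives, for $i\leq n$,
\[
\E[\hat f_i-f_i]\lesssim m\int_1^{(2/c_1)^{1/s}i}\min\{1,y/w\}^dy^{-s-1}\,\dd y\lesssim\frac m{w^d}\sum_{j\leq\min\{i,w\}}j^{d-s-1}.
\]
The same computation in \eqref{eq:cms}, with upper limit $\infty$, gives the upper bound for the CMS. This also covers the CU for $i>n$.

For the lower bounds let
\[
G_i=\min_r\max\{f_j:j\neq i,\ h_r(j)=h_r(i)\},
\]
with $\max\emptyset=0$. Every counter is at least the frequency of each type hashed to it. Hence $\hat f_i\geq G_i$, and also $\hat f_i^{\mathrm{CMS}}-f_i\geq G_i$.

Fix $1\leq J\leq w$ and put $z_J=c_1m(J+1)^{-s}/4$. Each of the first $J$ types other than $i$ satisfies $mp_j\geq4z_J\geq c_12^{-s}$. By the Paley--Zygmund inequality, each has $f_j\geq2z_J$ with probability at least a constant $c>0$. Let $N_J$ be the number of them for which this happens, so that $\E N_J\geq cJ$. Given the stream, $G_i\geq2z_J$ with probability at least $(1-(1-1/w)^{N_J})^d\geq(N_J/2w)^d$. By Jensen's inequality, $\Pr[G_i\geq2z_J]\geq(cJ/2w)^d$. Since $z_J-z_{J+1}\asymp mJ^{-s-1}$, integration gives
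\begin{equation}\label{eq:G}
\E G_i\gtrsim\frac m{w^d}\sum_{J\leq w}J^{d-s-1}.
\end{equation}
This proves the lower bound for the CMS.

For a sufficiently large constant $A$ and $i\geq AJ$, Markov's inequality gives $\Pr[f_i>z_J]\leq c/2$. Then $\E[N_J\one\{f_i\leq z_J\}]\geq cJ/2$, and the preceding argument yields
\begin{equation}\label{eq:cover}
\Pr[\hat f_i-f_i\geq z_J]\geq\Big(\frac{cJ}{4w}\Big)^d\qquad\text{for }J\leq\min\{w,i/A\}.
\end{equation}
Thus $\E[\hat f_i-f_i]\gtrsim mw^{-d}\sum_{J\leq\min\{w,i/A\}}J^{d-s-1}$. In addition, with probability $w^{-d}$ the most probable type $j\neq i$ has $h(j)=h(i)$, and then $\hat f_i\geq f_i+f_j$. So $\E[\hat f_i-f_i]\gtrsim mw^{-d}$ for every $i$. These two bounds give the lower bound in \eqref{eq:item}.

Since $\sum_{i\geq j}p_i\asymp j^{1-s}$ for $j\leq B$, summing \eqref{eq:item} against $p_i$ gives $\ECU\asymp mw^{-d}\sum_{j\leq w}j^{d-2s}$, which is the stated trichotomy. In \eqref{eq:learned}, the choice $b=\lfloor B/2\rfloor$ gives $\EL\lesssim mB^{1-2s}$. For every $b<B$, the terms with $B\leq i,j\leq2B$ give the matching lower bound. \qed

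\section{Proof of Proposition \ref{prop:gamma}}\label{app:gamma}

For now we define $\gamma=\limsup_{t\to\infty}\mu(t)/t$ and prove the bounds for this number. The existence of the limit is shown at the end of Appendix \ref{app:uniform}, which uses only this definition.

Each equation in \eqref{eq:ode} is linear given the previous one. By induction, $g_\ell$ is nondecreasing and $0\leq g_\ell\leq g_{\ell-1}$. Let $\xi_t$ be the birth chain that starts at zero and jumps from $\ell$ to $\ell+1$ at rate $r_t(\ell)=g_\ell(t)^{d-1}$. Its tail probabilities solve the same linear equations, so $\Pr[\xi_t\geq\ell]=g_\ell(t)$ and $\E\xi_t=\mu(t)$. The chain is dominated by a Poisson process of rate one, which justifies termwise differentiation below.

Let $\xi^1_t,\ldots,\xi^d_t$ be independent copies of $\xi_t$. Then $\mu'(t)=\E r_t(\xi_t)=\Pr[\xi_t^1=\min_a\xi_t^a]$. The derivative of $\operatorname{Var}\xi_t$ is $\mu'(t)+2\operatorname{Cov}(\xi_t,r_t(\xi_t))$, and the covariance is nonpositive because $r_t$ is nonincreasing. Therefore
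\begin{equation}\label{eq:mf}
1/d\leq\mu'(t)\leq1,\qquad\operatorname{Var}\xi_t\leq t .
\end{equation}
In particular $\gamma\geq1/d$, and for $a\leq d$,
\begin{equation}\label{eq:powers}
\sum_{\ell\geq1}g_\ell(t)^a=\E\min\{\xi_t^1,\ldots,\xi_t^a\}=\mu(t)+O(\sqrt t).
\end{equation}
Next,
\[
1=\sum_{\ell\geq1}(g_{\ell-1}^d-g_\ell^d)=\sum_{\ell\geq1}(g_{\ell-1}-g_\ell)\sum_{a=1}^dg_{\ell-1}^{d-a}g_\ell^{a-1}\geq\sum_{a=1}^d\sum_{\ell\geq1}g_\ell'\,g_\ell^{a-1}.
\]
Integrating over $[0,t]$ and using \eqref{eq:powers} gives $\gamma\sum_{a\leq d}a^{-1}\leq1$.

Now let $d=2$, and put $\pi_\ell=g_{\ell-1}-g_\ell$ and $S_a=\sum_{\ell\geq1}\pi_\ell^a$. From \eqref{eq:ode},
\[
g_\ell'=\tfrac12(g_{\ell-1}^2-g_\ell^2+\pi_\ell^2),\qquad(g_\ell^2)'=\tfrac23(g_{\ell-1}^3-g_\ell^3-\pi_\ell^3).
\]
Hence $\mu'=(1+S_2)/2$ and $(\sum_{\ell\geq1}g_\ell^2)'=2(1-S_3)/3$. Take a sequence of times along which $\mu(t)/t\to\gamma$. Along it, the time average of $S_2$ tends to $z=2\gamma-1$, and by \eqref{eq:powers} that of $S_3$ tends to $1-3\gamma/2=(1-3z)/4$. Since $S_2^2\leq S_3\leq S_2$, Jensen's inequality gives $z^2\leq(1-3z)/4\leq z$. Thus $1/7\leq z\leq1/4$, that is, $4/7\leq\gamma\leq5/8$. \qed

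\section{An estimate that is uniform in time}\label{app:uniform}

Let $\rho$ be a finite measure on the set $[w]^d$ of edges. In the \emph{$\rho$-process}, each map $U_e$ is applied at the points of an independent Poisson process of rate $\rho(e)$. For $\eps\in(0,1)$, we say that $\rho$ is \emph{$\eps$-uniform} if
\[
\Big|\frac{\rho(A_1\times\cdots\times A_d)}{w}-\prod_{r=1}^d\frac{|A_r|}{w}\Big|\leq\eps\qquad\text{for all }A_1,\ldots,A_d\subseteq[w].
\]
The total mass of such a measure is at most $2w$. For $H\subseteq V$, let $C^H(t)$ be the $\rho$-process started from $+\infty$ on $H$ and from zero elsewhere.

\begin{proposition}\label{prop:floor}
For every $\delta>0$ there are $\eps>0$ and $K>0$, depending only on $\delta$ and $d$, with the following property. If $w\geq\eps^{-3}$, $\rho$ is $\eps$-uniform and $|H|\leq\eps w$, then for all $t\geq0$,
\[
\E\,\#\{v:C^\emptyset_v(t)<(\gamma-\delta)t-K\}\leq\delta w,\qquad\E\,\#\{v:C^H_v(t)>(\gamma+\delta)t+K\}\leq\delta w .
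\]
\end{proposition}

The proof combines a fluid approximation on a bounded time interval, by the method of \citet{Kur70}, with exponential potentials of the kind used for balanced allocations by \citet{PTW15}. The potentials control the counters far from the bulk, which allows the approximation to be restarted indefinitely.

\subsection{Approximation on a bounded interval}

\begin{lemma}\label{lem:fluid}
Let $\rho$ be $\eps$-uniform, $w\geq\eps^{-3}$, $\tau\geq1$ and $a\in(0,1]$. Start the $\rho$-process from a table with values in $\{-\infty,0,+\infty\}$, and let $y_{r,\ell}(t)$ be the fraction of row $r$ with value at least $\ell$. Suppose that $|y_{r,0}(0)-a|\leq\zeta$ and $y_{r,1}(0)\leq\zeta$ for all $r$. Then, on an event $\mathcal G$ of probability at least $1-6d\tau^2\eps$,
\[
|y_{r,\ell}(t)-a\,g_\ell(a^{d-1}t)|\leq(\zeta+2\eps\tau)e^{(d+1)\tau}\qquad\text{for all }r\in[d],\ 0\leq\ell\leq3\tau,\ t\leq\tau .
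\]
\end{lemma}

\begin{proof}
The fraction $y_{r,0}$ is constant. For $\ell\geq1$, $y_{r,\ell}$ increases by $1/w$ exactly when the applied edge has value $\ell-1$ in row $r$ and value at least $\ell-1$ in the other rows. These edges form a product set. So, in every state, the drift of $y_{r,\ell}$ is within $\eps$ of
\[
(y_{r,\ell-1}-y_{r,\ell})\prod_{r'\neq r}y_{r',\ell-1}.
\]
On the unit cube this vector field is $(d+1)$-Lipschitz for the maximum norm, and $a\,g_\ell(a^{d-1}t)$ solves the corresponding differential equations. The martingale part of $y_{r,\ell}$ has variance at most $2\tau/w$ at time $\tau$. By Doob's inequality, its absolute value exceeds $\eps$ on $[0,\tau]$ with probability at most $2\tau/(w\eps^2)\leq2\tau\eps$. A union bound over at most $3d\tau$ pairs $(r,\ell)$ and Gronwall's inequality complete the proof.
\end{proof}

In both halves of the proof of Proposition \ref{prop:floor} we fix $\delta<1/(10d)$, then choose $\tau$ large, and finally choose $\eps$ small. We obtain the bounds with fixed multiples of $\delta$ in place of $\delta$, which suffices. The generator of the $\rho$-process is denoted by $\mathcal L$.

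\subsection{The lower bound in Proposition \ref{prop:floor}}

\emph{Removing a set of slow counters.} For $A\subseteq V$ let $N(A)$ be the $\rho$-mass of the edges that meet $A$. Apply $\eps$-uniformity to the set of all edges and to the set of edges that avoid $A$. For $|A|\leq2\delta w$ this gives
\[
N(A)\geq w(1-e^{-|A|/w}-2\eps)\geq(1-\delta)|A|-2\eps w .
\]
Let $D$ maximize $(1-2\delta)|D|-N(D)$ among sets of size at most $2\delta w$. Comparison with the empty set gives $|D|\leq2\eps w/\delta$. Put $\eta=\delta/(3d)$, and take $\eps$ so small that $|D|\leq\eta w/2$. By maximality,
\begin{equation}\label{eq:expand}
N(A\cup D)-N(D)\geq(1-2\delta)|A|\qquad\text{whenever }A\cap D=\emptyset,\ |A|\leq\delta w .
\end{equation}

\emph{The potential.} Consider the $\rho$-process $C$ started from any table that is $-\infty$ on $D$ and finite elsewhere. Put $\theta=\delta$ and $\kappa=1-e^{-\theta}$, and define
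\[
A_\ell=\{v\notin D:C_v\leq\ell\},\qquad Y=\sum_{v\notin D}e^{-\theta C_v}=\kappa\sum_{\ell\in\mathbb Z}e^{-\theta\ell}|A_\ell|,\qquad Q=\min\{\ell:|A_\ell|>\delta w\}.
\]
Edges that meet $D$ have no effect. An edge that avoids $D$ and has minimum $c$ lowers $Y$ by at least $\kappa e^{-\theta c}=\kappa^2\sum_{\ell\geq c}e^{-\theta\ell}$, and it meets $A_\ell$ exactly when $\ell\geq c$. Using \eqref{eq:expand} for $\ell<Q$, we obtain
\begin{equation}\label{eq:driftY}
\mathcal LY\leq-(1-2\delta)\kappa^2\sum_{\ell<Q}e^{-\theta\ell}|A_\ell|\leq-\beta Y+\beta\,dw\,e^{-\theta Q},
\end{equation}
where $\beta=(1-2\delta)\kappa$ lies in $[(1-3\delta)\theta,\theta]$.

\emph{One block of time.} Choose $\tau\geq1/(\eta\delta^2)$ such that $\mu(\tau)\geq(\gamma-\delta)\tau$ and $1+2d(\tau+1)/\eta\leq e^{\theta\delta\tau}$. Let $b$ be the least integer with $|A_b(0)|>\eta w/2$. Then
\[
we^{-\theta b}\leq2Y(0)/\eta,\qquad Q(t)\geq b\quad\text{for all }t.
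\]
At most $\eta w$ counters start below $b$, including those of $D$. In each row choose $\lceil\eta w\rceil$ counters that include all such counters of the row. Lower the chosen counters to $-\infty$ and all the others to $b$.

Apply Lemma \ref{lem:fluid} to the lowered table, shifted by $b$, with $a=1-\eta$ and $\zeta=1/w$. For small $\eps$, the error in the lemma is at most $\eta$ and $\Pr[\mathcal G^c]\leq e^{-\theta\tau}$. For $t\leq\tau$ let $t'=a^{d-1}t$ and $\ell_t=\max\{0,\lceil\mu(t')-\delta\tau\rceil\}$. By \eqref{eq:mf} and Chebyshev's inequality, $g_{\ell_t}(t')\geq1-\eta$. By monotonicity, on $\mathcal G$ at most $3\eta w$ counters in each row of $C(t)$ are below $b+\ell_t$, and thus $Q(t)\geq b+\ell_t$. Since $\mu$ is $1$-Lipschitz and $t-t'\leq\delta\tau$, on $\mathcal G$ we have
\[
Q(t)\geq b+(\gamma-3\delta)\tau-(\tau-t)\qquad\text{for all }t\leq\tau .
\]
Integrating \eqref{eq:driftY}, and using $\theta-\beta\leq3\delta\theta$ and $\gamma\leq1$, we find
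\begin{align*}
\E Y(\tau)&\leq e^{-\beta\tau}Y(0)+dw\int_0^\tau\beta e^{-\beta(\tau-t)}\,\E e^{-\theta Q(t)}\,\dd t\\
&\leq Y(0)\Big[e^{-\beta\tau}+\frac{2d}{\eta}\big(\tau e^{-\theta(\gamma-6\delta)\tau}+e^{-\theta\tau}\big)\Big]\leq Y(0)\,e^{-\theta(\gamma-7\delta)\tau}.
\end{align*}

\emph{Iteration.} This inequality holds for every initial table of the stated form, so it can be iterated by the Markov property. Start from zero outside $D$. Since $Y$ is nonincreasing, $\E Y(t)\leq dw\,e^{\theta\tau}e^{-\theta(\gamma-7\delta)t}$ for all $t$. By monotonicity $C^\emptyset\geq C$, and hence
\[
\E\,\#\{v:C_v^\emptyset(t)<(\gamma-7\delta)t-K\}\leq|D|+dw\,e^{\theta(\tau-K)}\leq\delta w
\]
for large $K$. \qed

\subsection{The upper bound in Proposition \ref{prop:floor}}

Counters at $-\infty$ only rescale time in \eqref{eq:ode}. The effect of counters at $+\infty$ is controlled by Lemma \ref{lem:fluid} only with the loss $e^{(d+1)\tau}$. We absorb this loss by using a large exponent in the potential. Put $\theta=(d+1)/\delta$, $\kappa=1-e^{-\theta}$ and $\eta=e^{-\theta}/(3d^2)$.

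\emph{Removing a set of fast counters.} Let $I(A)$ be the $\rho$-mass of the edges contained in $A$. If $|A|\leq2\eta w$, then $I(A)\leq w(|A|/w)^d+\eps w\leq2\eta|A|+\eps w$. For $\eps\leq\eta$, let $D$ maximize $I(D)-3\eta|D|$ among the sets $D\supseteq H$ of size at most $2\eta w$. Comparison with $H$ gives $\eta|D|\leq\eps w+3\eta|H|$, so $|D|\leq4\eps w/\eta$. For small $\eps$ this is at most $\eta w$, and maximality gives
\begin{equation}\label{eq:sparse}
I(A\cup D)-I(D)\leq3\eta|A|\qquad\text{whenever }A\cap D=\emptyset,\ |A|\leq\eta w .
\end{equation}

\emph{The potential.} Consider the $\rho$-process $C$ started from any table that is $+\infty$ on $D$ and finite elsewhere, and now define
\[
A_\ell=\{v\notin D:C_v\geq\ell\},\qquad Z=\sum_{v\notin D}e^{\theta C_v}=\kappa\sum_{\ell\in\mathbb Z}e^{\theta\ell}|A_\ell|,\qquad Q=\max\{\ell:|A_\ell|>\eta w\}.
\]
Edges contained in $D$ have no effect. Any other edge, with minimum $c$, raises $Z$ by at most $de^{\theta}e^{\theta c}=de^\theta\kappa\sum_{\ell\leq c}e^{\theta\ell}$, and it is contained in $A_\ell\cup D$ exactly when $\ell\leq c$. We use \eqref{eq:sparse} for $\ell>Q$, and the total mass of $\rho$ for $\ell\leq Q$. Since $3\eta de^\theta=1/d\leq\theta\gamma$,
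\begin{equation}\label{eq:driftZ}
\mathcal LZ\leq\theta\gamma Z+2de^\theta w\,e^{\theta Q}.
\end{equation}

\emph{One block of time.} Choose $\tau\geq2d/(\eta\delta^2)$ such that $\mu(t)\leq\gamma t+\delta\tau$ for all $t\leq\tau$, and $1+24d^2e^\theta\tau/\eta\leq e^{\theta\delta\tau}$. Put $\eta_0=\eta e^{-(d+1)\tau}/(6d)$, and take $\eps$ so small that $|D|\leq\eta_0w$ and $2\eps\tau\leq\eta_0$. Let $b$ be the largest integer with $|A_b(0)|>\eta_0w$. By the choice of $\theta$,
\[
we^{\theta b}\leq Z(0)/\eta_0=(6d/\eta)\,e^{\theta\delta\tau}Z(0).
\]
Raise the counters above $b$ to $+\infty$ and all the others to $b$. Lemma \ref{lem:fluid} applies to the shifted table with $a=1$ and $\zeta=2\eta_0$, and its error is at most $\eta/(2d)$. For $t\leq\tau$ and $\ell_t=\lceil\mu(t)+\delta\tau\rceil\leq3\tau$, Chebyshev's inequality gives $g_{\ell_t}(t)\leq\eta/(2d)$. So on $\mathcal G$ we have $|A_{b+\ell_t}(t)|\leq\eta w$, and therefore
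\[
Q(t)\leq b+\gamma t+2\delta\tau\qquad\text{for all }t\leq\tau .
\]
To treat $\mathcal G^c$, let $P$ be the number of updates in $[0,\tau]$, a Poisson variable with mean at most $2w\tau$. At least $\eta w/2$ counters that started at or below $b$ have value at least $Q(t)$ at time $t$. Hence $Q(t)-b\leq2dP/(\eta w)$. Since $w(e^{x/w}-1)\leq e^x-1$ for $x\geq0$,
\[
\E e^{2\theta(Q(t)-b)}\leq\exp\{2\tau(e^{4d\theta/\eta}-1)\},
\]
which does not depend on $\eps$ or $w$. By the Cauchy--Schwarz inequality, $\E[e^{\theta(Q(t)-b)}\one_{\mathcal G^c}]\leq1$ for small $\eps$. Thus $\E e^{\theta Q(t)}\leq2e^{\theta(b+\gamma t+2\delta\tau)}$, and integrating \eqref{eq:driftZ} gives
\[
\E Z(\tau)\leq e^{\theta\gamma\tau}Z(0)+4de^\theta\tau\,we^{\theta b}\,e^{\theta(\gamma+2\delta)\tau}\leq Z(0)\,e^{\theta(\gamma+4\delta)\tau}.
\]

\emph{Iteration.} Start from zero outside $D$. Since $Z$ is nondecreasing, iteration gives $\E Z(t)\leq dw\,e^{2\theta\tau}e^{\theta(\gamma+4\delta)t}$ for all $t$. As $H\subseteq D$, we have $C^H\leq C$, and hence
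\[
\E\,\#\{v:C_v^H(t)>(\gamma+4\delta)t+K\}\leq|D|+dw\,e^{\theta(2\tau-K)}\leq\delta w
\]
for large $K$. This completes the proof of Proposition \ref{prop:floor}. \qed

\medskip
We can now complete the proof of Proposition \ref{prop:gamma}. The uniform measure of mass $w$ is $\eps$-uniform for every $\eps$. For this measure, fix $t$ and let $w\to\infty$ in Proposition \ref{prop:floor} and in Lemma \ref{lem:fluid}. We obtain $\Pr[\xi_t<(\gamma-\delta)t-K]\leq\delta$. Hence $\liminf_t\mu(t)/t\geq(1-\delta)(\gamma-\delta)$ for all small $\delta$, and $\gamma=\gamma_d$ is a limit.

\section{Proof of Theorem \ref{thm:waterfall}}\label{app:waterfall}

Call a type $j$ \emph{light} if $j>k$ and $j\neq i$, and let $T'$ be the total probability of the light types. By \eqref{eq:diffuse}, $T'\sim T_k$. Let each type $j$ arrive according to an independent Poisson process of rate $wp_j/T'$. The successive types are i.i.d.\ from $p$, and the $m$-th token arrives at time $(1+o_P(1))mT'/w$. Put $a=wp_i/T'$. Since the estimate $\hat f_i(t)$ is nondecreasing in time, it suffices to prove that
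\begin{equation}\label{eq:goal}
\frac{\hat f_i(t)}{t\max\{a,\gamma_d\}}\to1\quad\text{in probability, for every sequence }t=t_w\to\infty .
\end{equation}
By Doob's inequality, the count of type $i$ satisfies
\begin{equation}\label{eq:own}
\sup_{t'\leq t}|f_i(t')-at'|=O_P(\sqrt{at})=o_P(t\max\{a,\gamma_d\}).
\end{equation}

The light tokens drive a $\rho$-process, where $\rho$ puts mass $wp_j/T'$ on the edge $h(j)$ of each light type $j$. For a fixed product set, $\rho(A_1\times\cdots\times A_d)/w$ is a weighted average of independent indicators with mean $\prod_r(|A_r|/w)$. The squared weights sum to at most $p_{k+1}/T'$. By Hoeffding's inequality and a union bound, for fixed $\eps_1>0$,
\[
\Pr[\rho\text{ is not $\eps_1$-uniform}]\leq2^{dw+1}\exp\{-2\eps_1^2T'/p_{k+1}\}\to0 .
\]
Fix $\delta\in(0,1)$, take $\eps$ and $K$ from Proposition \ref{prop:floor}, and put $\eps_1=\delta\eps/(4d)$. We condition on hash values of the light types for which $\rho$ is $\eps_1$-uniform.

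\emph{Lower bound.} By monotonicity, the table dominates the process $C^\emptyset$ driven by the light tokens alone, and this process is independent of $h(i)$. By Proposition \ref{prop:floor}, with probability at least $1-\delta$ all counters of $h(i)$ are at least $(\gamma_d-\delta)t-K$. Together with $\hat f_i\geq f_i$ and \eqref{eq:own}, this proves the lower bound in \eqref{eq:goal}.

\emph{Upper bound.} The queried type influences the counters around its edge, so we hide this edge in a larger random set. Let $J=\lfloor\eps w/(2d)\rfloor$. For each $r$, let $R_r$ be a uniformly random set of $J$ counters of row $r$ that contains $(r,h_r(i))$. Let $H$ be the union of $R_1,\ldots,R_d$ and of the edges of the types $j\leq k$ other than $i$. For large $w$ we have $|H|\leq\eps w$ and $\eps_1\leq\delta J/w$. The edge of every token that is not light lies in $H$, so the table is dominated by $C^H$. Moreover, given the sets $R_r$, the other hash values and the light tokens, the process $C^H$ is determined, while $(r,h_r(i))$ is uniform on $R_r$.

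Put $\psi(t)=(\gamma_d+\delta)t+K$ and $\Lambda(t)=\{v:C^H_v(t-)>\psi(t)\}$. Call a light token at time $t'$ \emph{exceptional} if its edge meets $h(i)$ and is contained in $\Lambda(t')$. Let $N_t$ be the number of exceptional tokens up to time $t$. Averaging first over $h(i)$, and then using $\eps_1$-uniformity and $d\geq2$, we get
\[
\E N_t\leq\sum_{r=1}^d\frac1J\int_0^t\E\,\rho\{e:e\cap R_r\neq\emptyset,\ e\subseteq\Lambda(t')\}\,\dd t'\leq d\int_0^t\Big(\frac{\E|\Lambda(t')|}{w}+\frac{\eps_1w}{J}\Big)\dd t'\leq2d\delta t .
\]

With probability at least $1-dk/w$, no other type $j\leq k$ shares a counter with $i$. On this event, suppose that a token of a type other than $i$ raises $\hat f_i$ at a time $t'$ with $\hat f_i(t'-)>\psi(t')$. The token is light, and it increments a counter of value $\hat f_i(t'-)$. By the CU rule, all its counters have at least this value. So the token is exceptional. Considering the last token that arrives at a time $t'\leq t$ with $\hat f_i(t'-)\leq\psi(t')$, we obtain
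\[
\hat f_i(t)\leq\sup_{t'\leq t}\{\psi(t')+1+f_i(t)-f_i(t')\}+N_t .
\]
By \eqref{eq:own}, the supremum is at most $(1+o_P(1))\,t\max\{a,\gamma_d+\delta\}$. By Markov's inequality, $N_t\leq\sqrt\delta\,t$ with probability at least $1-2d\sqrt\delta$. Since $\delta$ is arbitrary, \eqref{eq:goal} follows. \qed

\section{Proof of Theorem \ref{thm:zipf}}\label{app:zipf}

Put $\lambda=mT/w$ and $\nu=wp_w/T$. The sequence $jp_j$ is nondecreasing for $j\leq n$. Hence
\[
\nu\leq\Big(\sum_{w<j\leq n}\frac1j\Big)^{-1}\to0,\qquad p_j\leq\frac{\nu T}{j}\quad\text{for }j\leq w .
\]
Let $k=\lceil\sqrt\nu\,w\rceil$. For large $w$ we have $p_{k+1}\leq\sqrt\nu\,T/w$ and $0\leq T_k-T\leq\nu T\log(w/k)=o(T)$. Thus \eqref{eq:diffuse} holds and $mT_k/w\sim\lambda$.

For $y>0$, the inequality $\min\{x,x'\}\leq x^{3/4}x'^{1/4}$ gives
\begin{equation}\label{eq:head}
\sum_{j\leq w}\min\Big\{p_j,\frac{yT}{w}\Big\}\leq T\int_0^1\min\{\nu/z,y\}\,\dd z\leq4T\nu^{3/4}y^{1/4}.
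\end{equation}
Adding the types $j>w$, for $y\geq1$ and $\nu\leq1$ we obtain
\begin{equation}\label{eq:u}
u(yT/w)\leq y^{-1}+4y^{-3/4}\leq5y^{-3/4}.
\end{equation}
Given the hash functions, $\hat f_i^{\mathrm{CMS}}-f_i$ is at most a binomial variable with parameters $m$ and $\min_rq_r$, whose $L^2$ norm is at most $m\min_rq_r+1$. By \eqref{eq:qtail} and \eqref{eq:u}, $\Pr[m\min_rq_r>y\lambda]\leq25y^{-3/2}$ for $y\geq1$. Therefore the errors of both sketches, divided by $\lambda$, have moments of order $5/4$ that are bounded uniformly in $i$ and in large $w$. In particular, they are uniformly integrable.

For $i>w$ we have $mp_i\leq\nu\lambda=o(\lambda)$. Theorem \ref{thm:waterfall} and uniform integrability give $\E[\hat f_i-f_i]=(\gamma_d+o(1))\lambda$, uniformly in $i>w$. These types contribute $(\gamma_d+o(1))\lambda T$ to $\ECU$. For the remaining types, Theorem \ref{thm:general}, \eqref{eq:head} and \eqref{eq:u} give
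\begin{align*}
\sum_{i\leq w}p_i\,\E[\hat f_i-f_i]&\leq K_d\lambda\int_0^\infty u(yT/w)^d\sum_{i\leq w}p_i\one\{p_i\leq2yT/w\}\,\dd y\\
&\lesssim\lambda T\nu^{3/4}\int_0^\infty\min\{1,y^{-3/2}\}\,y^{1/4}\,\dd y=o(\lambda T).
\end{align*}
Hence $\ECU\sim\gamma_d\lambda T=d\gamma_dmT^2/B$.

For the CMS, fix a type $i$ and a row. With probability at least $1-k/w$, no type $j\leq k$ hits the row. The number of hits by types $j>k$ has mean $(1+o(1))\lambda$ and variance at most $mT_k/w+m^2p_{k+1}T_k/w=o(\lambda^2)$. So $(\hat f_i^{\mathrm{CMS}}-f_i)/\lambda\to1$ in probability, uniformly in $i$. Uniform integrability gives $\ECM\sim\lambda=dmT/B$.

Finally, the choice $b=k$ in \eqref{eq:learned} gives $\EL\leq(1+o(1))mT^2/B$. Every $b<B$ gives at least $(m/B)\,T_B(T_B-p_w)$, and $T_B-p_w\geq T-Bp_w=(1-d\nu)T$. Hence $\EL\sim mT^2/B$. \qed

\section{Proof of Proposition \ref{prop:order}}\label{app:order}

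For every order of the tokens, the error of the CU is at most that of the CMS. So only lower bounds are needed.

In the setting of Theorem \ref{thm:steep}, move the tokens of type $1$ to the end of the stream. Before they arrive, the estimate of type $1$ is at least $G_1$, and each of them raises it by one. The weighted error is thus at least $p_1\E G_1$, which has the order of $\ECM$ by \eqref{eq:G}.

In the setting of Theorem \ref{thm:zipf}, take $k$ and $\lambda$ as in Appendix \ref{app:zipf}, and move the tokens of the types $j\leq k$ to the end. The initial segment has $(1+o_P(1))mT_k$ tokens. Given their number, they are i.i.d.\ from $p$ conditioned on $\{j>k\}$. Theorem \ref{thm:waterfall} applies to this segment with cutoff zero. At its end, every type, including those that have not yet appeared, has error $(\gamma_d+o_P(1))\lambda$, uniformly in the type. Errors never decrease, so the final weighted error is at least $(\gamma_d-o(1))\lambda\sim\gamma_d\,\ECM$. \qed

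\end{document}
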